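# Half-Planes Are Not a Lipschitz Image of Any Simple Linear Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that half-planes, a class of VC dimension two, are not a Lipschitz image of the dual unit ball of any Banach space, unless that space represents every combinatorial cube with a constant margin. Nothing is assumed about the dimension of the space or the shape of the Lipschitz function. Even a fixed positive correlation with the labels is impossible, and networks of bounded depth and arbitrary width do not help. As an application, we determine which smooth families of classifiers can be represented: exactly those that are locally thresholds.

## 1 Introduction

This article asks whether embedding methods become universal when the Banach space and the loss function may both be tailored to the problem. We use the framework of Mendelson [16]. Let $X$ be a Banach space, and let the base class $H=B_{X^*}$ act on $\Omega=B_X$. A class $A$ of $\{-1,1\}$-valued functions is *$L$-represented* in $H$ if, for every finite set of concepts $h\in A$ and points $t$, there are $u_h\in B_{X^*}$, $v_t\in B_X$ and an $L$-Lipschitz function $\phi$ such that
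$$\phi(u_h(v_t))=h(t).$$
We call $(h,t)\mapsto u_h(v_t)$ a *score* and $\phi$ a *link*. The representation has *margin* $\gamma$ if $h(t)u_h(v_t)\ge\gamma$, and in that case a monotone link with $L=1/\gamma$ can be used.

Recall that $X$ has *type* $p\in(1,2]$ with constant $T$ if $(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}\le T(\sum\|x_i\|^p)^{1/p}$ for independent random signs $\varepsilon_i$. The combinatorial (fat-shattering) dimension then satisfies $VC(H,\varepsilon)\le (T/\varepsilon)^{p/(p-1)}$ [9]. If $X$ has no type $p>1$, it contains almost isometric copies of every $\ell_1^n$ [15], and so it represents every cube $\{-1,1\}^n$ with margin $1/2$. Thus the linear classes that are of use in learning come precisely from the spaces of nontrivial type. We call these classes *simple*.

**Question 1.** *Is every class of finite VC dimension $L$-represented, for some $L$, in some simple linear class?*

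For Hilbert space the answer is negative. Ben-David, Eiron and Simon [3] proved that most classes of a fixed, sufficiently large VC dimension need a polynomially small margin. Even thresholds on a line have no constant margin [7]. A link does not change the qualitative answer there, because it can be approximated by a polynomial, and tensor powers of a Hilbert space are Hilbert spaces.

Much less is known in other spaces. Mendelson [16] treats arbitrary links and base classes. However, his theorem has a covering condition that excludes infinite-dimensional spaces in general, and it concerns random sets, whose VC dimension is unbounded. He leaves open the case of bounded VC dimension, and asks which problems can be represented by which base classes. Ashlagi, Livni, Moran and Waknine [2] recently constructed learnable real-valued classes that embed in no simple linear class. Their obstruction is the growth of the sample complexity as the margin tends to zero, which does not occur for a binary VC class.

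The Hilbertian examples do not settle the question. Every class of VC dimension one has a constant margin in a single space of type 2 (see Section 3), and even some expanders embed coarsely in a superreflexive space [5].

We answer Question 1 using the class $\mathcal P$ of upper half-planes $\{(s,s'):s'\ge\alpha s+\beta\}$, viewed as $\{-1,1\}$-valued functions on $\mathbb R^2$. Its VC dimension is two. The answer covers much more than a single link.

**Definition 1.** *Let $\mathcal N_0(X,L)$ be the set of all scores. Let $\mathcal N_{r+1}(X,L)$ be the convex hull of the functions $(h,t)\mapsto\phi_h(g(h,t))$, where $g\in\mathcal N_r(X,L)$ and each $\phi_h:[-1,1]\to[-1,1]$ is $L$-Lipschitz.*

These are networks of depth $r$ and unrestricted width. Every input unit has its own embedding, and every concept may choose its own links.

**Theorem 1.** *For every $p\in(1,2]$, $T,L\ge1$, $r\ge 0$ and $\eta>0$ there is a finitely supported probability measure $\mu$ on $\mathcal P\times\mathbb R^2$ with the following property. If $X$ has type $p$ with constant $T$ and $g\in\mathcal N_r(X,L)$, then*
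$$\big|\mathbb E_{(h,t)\sim\mu}\,h(t)g(h,t)\big|\le\eta .$$

**Corollary 1.** *For a Banach space $X$, the following are equivalent.*

1. *$\mathcal P$ is $L$-represented in $B_{X^*}$ for some $L$.*
2. *There are $L$ and $\delta>1/2$ such that, for every finitely supported probability measure $\mu$ on $\mathcal P\times\mathbb R^2$, some score and some $L$-Lipschitz link satisfy $\mu\{\phi(u_h(v_t))=h(t)\}\ge\delta$.*
3. *Every cube $\{-1,1\}^n$ is represented in $B_{X^*}$ with margin $1/2$.*

Indeed, $3\Rightarrow1\Rightarrow2$ is clear. Under 2, the link truncated to $[-1,1]$ has correlation at least $2\delta-1$ with the labels. By Theorem 1, $X$ has no type $p>1$, and 3 follows.

So the principle put forward in [16], that a base class must contain a large cube in order to be universal, holds for every linear class, and one class of VC dimension two witnesses it. Since $\mu$ is chosen before the embedding, random embeddings in the style of [13] are ruled out as well. Unlike in the weak representations of [16], the distribution of the point has to depend on the concept. For a fixed distribution on the points, a VC class is approximated by boundedly many of its members, and is therefore weakly represented in $\ell_2$.

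The closest earlier argument is Lafforgue's [14]. In his work on strong Banach property (T), he used the fast Fourier transform to bound averages along lines over non-Archimedean fields in every space of nontrivial type. (The property for $SL_3(\mathbb R)$ was recently obtained by Yao [20].) Lemma 2 below adapts his argument. Such estimates are linear in the score, so they bear on margins only. A non-monotone link can read information that cancels in these averages, and in Section 4 we show that this makes links exponentially stronger than margins. The new step is to control the *absolute value* of a score along a line, for which we use the multidimensional Szemerédi theorem.

Section 2 proves Theorem 1, and Section 3 classifies smooth families. Throughout, $[m]=\{0,\dots,m-1\}$, $\mathbb E_{x\in S}$ is the uniform average over $S$, and $\operatorname{sgn}0=1$.

## 2 Proof of Theorem 1

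We group the lines into thin bundles. Since $H$ is simple, the functionals assigned to a bundle can be replaced by boundedly many representatives, with a small error on most of a strip around the bundle. So few representatives cannot tell the two sides of each line apart at points very close to it. However, these points are a negligible part of the strip, and the error might be concentrated on them. Most of the proof shows that it is not.

In this section $X$ has type $p$ with constant $T$. All parameters depend on $X$ only through $p$ and $T$.

### 2.1 A Discrete Model

Fix an integer $k$. A *line* is a pair $\ell=(a,b)\in\mathbb Z^k\times\mathbb Z^k$, and a *point* is a pair $(x,y)\in\mathbb Z^k\times\mathbb Z^k$. The coordinates of $a,x$ are indexed by $1,\dots,k$. Those of $b,y$ are indexed by $0,\dots,k-1$, with unit vectors $e_0,\dots,e_{k-1}$. Put
$$a*x=\sum_{1\le i\le j\le k}a_jx_i\,e_{j-i},\qquad t(\ell,x,z)=(x,\ b+a*x+ze_0)\quad(z\in\mathbb Z).$$
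We think of $t(\ell,x,z)$ as the point at height $z$ above $\ell$.

**Lemma 1.** *Given finitely many lines and points, one can map all lines to upper half-planes and all points to $\mathbb R^2$ so that the following holds for the given ones. No point lies on the boundary of a half-plane, and the half-plane of $\ell$ gives $t(\ell,x,z)$ the label $\operatorname{sgn}z$.*

**Proof.** For a large integer $R$, set
$$\alpha=\sum_j a_jR^j,\qquad \beta=\sum_d b_dR^d-\tfrac12,\qquad s=\sum_i x_iR^{-i},\qquad s'=\sum_d y_dR^d.$$
Then $s'-\alpha s-\beta=\frac12+\sum_{d}(y-b-a*x)_dR^d+O(1/R)$, uniformly on the given finite sets. ∎

From now on, a score is given by arbitrary $u_\ell\in B_{X^*}$ and $v_t\in B_X$, indexed by all lines and points of the model. We write
$$f(\ell,x,z)=u_\ell\big(v_{t(\ell,x,z)}\big).$$

### 2.2 Controlling the Mean

**Lemma 2.** *For every $\eta>0$ there are integers $k,B$ and finite sets $S\subset\mathbb Z^k$, $\Lambda_0\subset\mathbb Z^{2k}$ such that every score satisfies*
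$$\big|\mathbb E_{\ell\in\Lambda_0,\,x\in S}f(\ell,x,0)\big|\le\eta+2B\max\{|f(\ell,x,z)|:\ell\in\Lambda_0,\ x\in S,\ 0<|z|<2B\}.$$

**Proof.** Complexify $X$ using the norm $(2\,\mathbb E_\theta\|\mathrm{Re}(e^{i\theta}w)\|^2)^{1/2}$, with $\theta$ uniform on $[0,2\pi]$. This preserves the norms of the $v_t$ and the $u_\ell$. It also preserves the type constant, since the new space embeds isometrically in $L_2(X)$.

Choose $m$ with $Tm^{1/p-1}\le1/8$. Let $Q=64^m$, $S_0=\{64^j:j\in[m]\}$ and $\chi(s)=\exp(2\pi is/Q)$. For $w:S_0\to X$ define
$$(Gw)(a)=\mathbb E_{x\in S_0}\chi(-ax)w(x),\qquad a\in[Q].$$
Let $a$ be uniform, and write $a/Q=\sum_{j=1}^m\alpha_j64^{-j}$ in base $64$. Then $\chi(-64^ja)$ is within $2\pi/64<1/8$ of $\exp(-2\pi i\alpha_{j+1}/64)$. The latter variables are independent, symmetric and of modulus one. Hence, for the uniform probability measures,
$$\|Gw\|_{L_2}\le\big(Tm^{1/p-1}+\tfrac18\big)\|w\|_{L_2}\le\tfrac14\|w\|_{L_2}.\tag{2.1}$$

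Choose $k\ge2$ with $2kQ^22^{-k}\le\eta$. Set $B=kQ^2$, $S=S_0^k$ and $\Lambda_0=[Q]^k\times[B]^k$. For $(a,b)\in\Lambda_0$ and $x\in S$ we have $b+a*x\in[2B]^k$. Write $y=(y_0,y')$, and similarly for $b$ and $a*x$. Define
$$w_k(x,y')=\sum_{y_0\in[2B]}\chi(y_0)\,v_{(x,y)}\quad\text{if }y'\in[2B]^{k-1},$$
and $w_k=0$ otherwise. For $j=k,\dots,1$, let
$$\begin{aligned}&w_{j-1}(x_1,\dots,x_{j-1},a_j,\dots,a_k,y')\\&\quad=\mathbb E_{x_j\in S_0}\,\chi(-a_jx_j)\,w_j\Big(x_1,\dots,x_j,a_{j+1},\dots,a_k,\ y'+a_j\sum_{i<j}x_ie_{j-i}\Big).\end{aligned}$$
We take $L_2$ norms with respect to the uniform probability measures on $x_i\in S_0$ and $a_i\in[Q]$, and the counting measure on $y'\in\mathbb Z^{k-1}$.

The translation of $y'$ does not involve $x_j$. So each step applies $G$ in the variable $x_j$, followed by an isometry. By (2.1),
$$\|w_0\|_{L_2}\le4^{-k}\|w_k\|_{L_2}\le 4^{-k}\cdot2B\,(2B)^{(k-1)/2}.$$
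By the Cauchy–Schwarz inequality,
$$\mathbb E_{(a,b)\in\Lambda_0}\|w_0(a,b')\|\le B^{-(k-1)/2}\|w_0\|_{L_2}\le2B\,2^{-k}\le\eta .$$
On the other hand, $w_0(a,b')=\mathbb E_{x\in S}\,\chi(-(a*x)_0)\,w_k(x,b'+(a*x)')$. Thus, for $\ell=(a,b)\in\Lambda_0$,
$$\chi(-b_0)\,u_\ell\big(w_0(a,b')\big)=\mathbb E_{x\in S}\sum_z\chi(z)f(\ell,x,z),$$
where $z=y_0-b_0-(a*x)_0$ runs over $2B$ consecutive integers, one of which is $0$. Separating the term $z=0$ and averaging over $\ell$ proves the claim. ∎

### 2.3 Controlling the Absolute Value

Lemma 2 allows $f(\ell,x,0)$ to be large with erratic signs. To exclude this, we pass to a copy of $\Lambda_0$ on which the signs depend on $x$ alone. We use the theorem of Furstenberg and Katznelson.

**Lemma 3.** [8] *For every finite $\Lambda_0\subset\mathbb Z^D$ and $\kappa>0$ there is $n_0$ such that each subset of $[n_0]^D$ of cardinality at least $\kappa n_0^D$ contains a set $\ell^\circ+\rho\Lambda_0$, where $\ell^\circ\in\mathbb Z^D$ and $\rho$ is a positive integer.*

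**Lemma 4.** *For every $\eta>0$ there are $k,Z,C$ and finite sets $S\subset\mathbb Z^k$, $\Lambda\subset\mathbb Z^{2k}$ such that every score satisfies*
$$\mathbb E_{\ell\in\Lambda,\,x\in S}|f(\ell,x,0)|\le3\eta+C\sum_{0<|z|\le Z}\mathbb E_{\ell\in\Lambda,\,x\in S}|f(\ell,x,z)|.$$

**Proof.** Take $k,B,S,\Lambda_0$ from Lemma 2, and take $n_0$ from Lemma 3 with $\kappa=\eta2^{-|S|}$. Set $\Lambda=[n_0]^{2k}$, $Z=2Bn_0$ and $C=2B|\Lambda||S|/\eta$. If one of the values $|f(\ell,x,z)|$ on the right exceeds $\eta/(2B)$, then the right side exceeds $1$ and we are done. Assume that none does, and that the left side exceeds $3\eta$.

At least $\eta|\Lambda|$ lines satisfy $\mathbb E_{x\in S}|f(\ell,x,0)|>2\eta$. At least $\kappa|\Lambda|$ of them share the same sign pattern $\sigma(x)=\operatorname{sgn}f(\ell,x,0)$, $x\in S$. These lines contain a set $\ell^\circ+\rho\Lambda_0$, where $\ell^\circ=(a^\circ,b^\circ)$ and necessarily $\rho\le n_0$. Put $\sigma=1$ outside $S$, and define a new score by
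$$\tilde u_\ell=u_{\ell^\circ+\rho\ell},\qquad\tilde v_{(x,y)}=\sigma(x)\,v_{(x,\ b^\circ+a^\circ*x+\rho y)}.$$
Then $\tilde f(\ell,x,z)=\sigma(x)f(\ell^\circ+\rho\ell,x,\rho z)$. The mean of $\tilde f(\ell,x,0)$ over $\Lambda_0\times S$ exceeds $2\eta$. By Lemma 2 it is at most $\eta+2B\cdot\eta/(2B)=2\eta$, a contradiction. ∎

### 2.4 Bundles

We can now define the hard distribution. For an integer $M\ge2$, choose independently and uniformly
$$\ell=(a,b)\in[M^5]^k\times[M^8]^k,\qquad x\in[M^3]^k,\qquad z\in\{-M^2,\dots,M^2-1\}.$$
Let $\mu_{k,M}$ be the law of $(\ell,t(\ell,x,z))$. The label $\operatorname{sgn}z$ has mean zero.

Two lines of this box are in the same *bundle* if they agree in $\lfloor a_1/M\rfloor$, in $\lfloor b_0/M^4\rfloor$, and in all coordinates other than $a_1$ and $b_0$. Each line $\ell$ of a bundle is obtained from a base line $\ell_0$ by adding $\alpha\in[M]$ to $a_1$ and $\beta\in[M^4]$ to $b_0$. Since $a_1$ enters $a*x$ only through the term $a_1x_1e_0$,
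$$t(\ell,x,z)=t(\ell_0,x,z+\beta+\alpha x_1).\tag{2.2}$$
Call a function $g(\ell,t)$ with values in $[-1,1]$ *$K$-coarse* if each bundle gives at most $K$ distinct functions $g(\ell,\cdot)$.

**Lemma 5.** *For every $\eta>0$ there are $k,K,M_0$ such that, for all $M\ge M_0$, every score is within $7\eta$ of a $K$-coarse function in $L_1(\mu_{k,M})$.*

**Proof.** Take $k,Z,C,S,\Lambda$ from Lemma 4. The implied constants below depend on these parameters, but not on $M$ or on the score.

Choose $(\ell,x,z)$ as above, and an independent uniform $\lambda\in\{1,\dots,M^4\}$. For a line $\bar\ell=(\bar a,\bar b)$, let
$$\ell^+=(a+\lambda\bar a,\ b+\lambda\bar b-\lambda\,\bar a*x).$$
Define a random score by
$$\tilde u_{\bar\ell}=u_{\ell^+},\qquad\tilde v_{(\bar x,\bar y)}=v_{(x+\bar x,\ b+a*(x+\bar x)+ze_0+\lambda\bar y)}.$$
By the bilinearity of $*$,
$$\tilde f(\bar\ell,\bar x,\bar z)=f(\ell^+,\,x+\bar x,\,z+\lambda\bar z).$$

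Fix $\bar\ell\in\Lambda$, $\bar x\in S$ and $\lambda$. The map $(\ell,x)\mapsto(\ell^+,x+\bar x)$ is a bijection of $\mathbb Z^{3k}$. On our box it moves $a$ by $O(M^4)$, $b$ by $O(M^7)$ and $x$ by $O(1)$. It therefore changes the uniform measure by $O(1/M)$ in total variation. Applying Lemma 4 to $\tilde f$ and taking expectations,
$$\mathbb E|f(\ell,x,z)|\le3\eta+C\sum_{0<|\bar z|\le Z}\mathbb E|f(\ell,x,z+\lambda\bar z)|+O(1/M).$$

For a line $\ell$ with base line $\ell_0$, let $\nu_\ell$ be the uniform measure on the strip
$$\{t(\ell_0,x,w):x\in[M^3]^k,\ |w|\le(Z+3)M^4\}.$$
It depends only on the bundle of $\ell$. By (2.2), the point $t(\ell,x,z+\lambda\bar z)$ lies in this strip. Given $\ell,x,z$ and $\bar z\ne0$, each value of its height has probability at most $M^{-4}$. So, conditionally on $\ell$, this point has density at most $2Z+7$ with respect to $\nu_\ell$. Hence there is $C_1$, independent of $M$, such that every score satisfies
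$$\mathbb E_{\mu_{k,M}}|u_\ell(v_t)|\le3\eta+C_1\max_\ell\int|u_\ell(v_t)|\,d\nu_\ell(t)+\frac{C_1}M .\tag{2.3}$$

By [17], for every probability measure $\nu$ on $B_X$, the class $H$ has an $\varepsilon$-net in $L_2(\nu)$, and hence in $L_1(\nu)$, of cardinality at most $(2/\varepsilon)^{c_1VC(H,c_2\varepsilon)}$. Here $0<\varepsilon<1$ and $c_1,c_2$ are absolute constants. This cardinality is bounded by some $K=K(p,T,\varepsilon)$.

Take $\varepsilon\le\eta/(2C_1)$. For each bundle, fix such a net for the image of $\nu_\ell$ under $t\mapsto v_t$, and let $\hat u_\ell$ be an element of the net closest to $u_\ell$. For lines outside the box put $\hat u_\ell=u_\ell$. The function $\hat u_\ell(v_t)$ is $K$-coarse. Applying (2.3) to the functionals $(u_\ell-\hat u_\ell)/2$ gives
$$\mathbb E_{\mu_{k,M}}|u_\ell(v_t)-\hat u_\ell(v_t)|\le6\eta+C_1\varepsilon+2C_1/M,$$
which is at most $7\eta$ once $M\ge4C_1/\eta$. ∎

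The last ingredient is a scalar estimate, of the kind known from the discrepancy of half-planes [1, 10].

**Lemma 6.** *If $g$ is $K$-coarse, then $|\mathbb E_{\mu_{k,M}}\operatorname{sgn}(z)\,g|\le4K/\sqrt M$.*

**Proof.** Condition on the bundle and on $x_2,\dots,x_k$. The bundle splits into at most $K$ sets $\Gamma\subset[M]\times[M^4]$, on each of which $g(\ell,\cdot)$ is a fixed function. By (2.2), the contribution of one such set is
$$I=M^{-4}\,\mathbb E_{x_1}\sum_w g_\Gamma(x_1,w)\,\mathbb E_\alpha\psi_\alpha(w-\alpha x_1),\qquad\psi_\alpha(w)=\mathbb E_z\operatorname{sgn}(z)1_\Gamma(\alpha,w-z).$$
Here $|g_\Gamma|\le1$, and at most $4M^4$ values of $w$ contribute. By the Cauchy–Schwarz inequality,
$$I^2\le4M^{-4}\,\mathbb E_{\alpha,\alpha'}\sum_{w\in\mathbb Z}\psi_\alpha(w)\,\mathbb E_{x_1}\psi_{\alpha'}\big(w+(\alpha-\alpha')x_1\big).$$

We have $|\psi_\alpha|\le1$, $\sum_w|\psi_\alpha(w)|\le M^4$ and $|\psi_\alpha(w+1)-\psi_\alpha(w)|\le2/M^2$. Also, the sum of $\psi_\alpha$ over any interval is at most $M^2$ in absolute value. Indeed, $\mathbb E\operatorname{sgn}z=0$, and shifting an interval by $z$ changes the size of its intersection with a set by at most $|z|$.

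Suppose $\alpha\ne\alpha'$. In the average over $x_1$, replace each value of $\psi_{\alpha'}$ by its mean over the $|\alpha-\alpha'|$ consecutive integers starting at that argument. This costs at most $2/M$. The blocks tile an interval of length at least $M^3$, so the original average is at most $3/M$ in absolute value. The case $\alpha=\alpha'$ has probability $1/M$. Therefore $I^2\le16/M$. ∎

**Proof of Theorem 1.** We claim that for every $r$ and $\eta$ there are $k,K,M_0$ such that, for all $M\ge M_0$, each element of $\mathcal N_r(X,L)$ on the discrete model is within $\eta$ of a $K$-coarse function in $L_1(\mu_{k,M})$. For $r=0$ this is Lemma 5.

Assume the claim for $r$, and apply it with accuracy $\eta/(3L)$. The $L$-Lipschitz maps of $[-1,1]$ to itself have an $\eta/3$-net in the uniform norm, of some finite cardinality $K_1$. So each function $\phi_\ell(g(\ell,t))$ with $g\in\mathcal N_r$ is within $2\eta/3$ of a $KK_1$-coarse function. It follows that each element of $\mathcal N_{r+1}$ is within $2\eta/3$ of a convex combination of such functions.

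Following Maurey's sampling argument, draw $s=\lceil9/\eta^2\rceil$ terms of this combination independently, according to their weights. The expected $L_1$ error of their average is at most $s^{-1/2}\le\eta/3$, and the average is $(KK_1)^s$-coarse. This proves the claim.

Apply the claim with accuracy $\eta/2$, and choose $M\ge M_0$ with $4K/\sqrt M\le\eta/2$. By Lemma 6, every element of $\mathcal N_r(X,L)$ has correlation at most $\eta$ with $\operatorname{sgn}z$ in absolute value. Let $\mu$ be the image of $\mu_{k,M}$ under the maps of Lemma 1. A network on $\mathcal P\times\mathbb R^2$ pulls back to a network on the model, and the theorem follows. ∎

## 3 Application: Smooth Families of Classifiers

Let $U\subset\mathbb R^d$ and $V\subset\mathbb R^{d'}$ be open. Let $F:U\times V\to\mathbb R$ be smooth, with $\nabla_xF\ne0$ and $\nabla_\theta F\ne0$ at each of its zeros. The parameter $\theta\in V$ labels the point $x\in U$ by $\operatorname{sgn}F(x,\theta)$. We call $F$ *flat* if, at every zero,
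$$\sum_{i,j}\frac{\partial^2F}{\partial x_i\partial\theta_j}\,\xi_i\zeta_j=0\qquad\text{whenever }\xi\perp\nabla_xF\text{ and }\zeta\perp\nabla_\theta F.\tag{3.1}$$
This is the bilinear form that underlies the rotational curvature of Phong and Stein [18]. Half-spaces and Euclidean balls in dimension at least two are not flat, even when the radius is fixed.

**Theorem 2.** *There is a Banach space $X_0$ of type $2$ for which the following holds.*

1. *If $F$ is flat, then the restriction of its class to any compact sets $U_0\subset U$ and $V_0\subset V$ is represented in $B_{X_0^*}$ with a positive margin.*
2. *If $F$ is not flat, then Theorem 1 holds for its class, with $\mu$ supported in a fixed compact set. In particular, the class is not $L$-represented in any simple linear class, for any $L$.*

Call a finite $\{0,1\}$-matrix a *chain* if the supports of its rows are nested.

**Lemma 7.** *There is a space $X_0$ of type $2$ such that every sign matrix which is a signed sum of $m$ chains is represented in $B_{X_0^*}$ with margin $1/(2m)$.*

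**Proof.** James constructed a nonreflexive space $J$ of type 2 [12]. In any nonreflexive space there are $u_i$ and $v_j$ in the unit balls with $u_i(v_j)=\frac12\mathbf 1_{i\le j}$ [11]. Every chain is obtained from the matrix $(\mathbf 1_{i\le j})$ by selecting and repeating rows and columns. Take $X_0=\ell_2(J)$, concatenate the $m$ representations with their signs, and divide the vectors and the functionals by $\sqrt m$. ∎

**Proof of Theorem 2.** Suppose that $F$ is flat. Near a zero, after reordering the coordinates of $\theta=(\theta',\theta_{d'})$, the function $F$ is a nonvanishing smooth multiple of $G(x,\theta')-\theta_{d'}$, where $\nabla_xG\ne0$. Multiplication by a nonvanishing function does not affect (3.1). Hence each derivative $\partial_{\theta'_j}\nabla_xG$ is parallel to $\nabla_xG$, and the direction of $\nabla_xG$ is locally independent of $\theta'$.

Fix $\theta_0'$, and use $G_0=G(\cdot,\theta_0')$ as one of the local coordinates on $U$. On a small box in these coordinates, $G(\cdot,\theta')$ is an increasing function of $G_0$ alone. So the sets $\{x:F(x,\theta)\ge0\}$ are locally nested. Away from the zeros the label is locally constant.

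By compactness, $U_0$ and $V_0$ can be partitioned into finitely many pieces so that the concepts are nested on each of the, say, $m$ products of pieces. For any finite sign matrix $A$ of the restricted class, $(A+1)/2$ is then a sum of $m$ chains. Thus $A$ is a signed sum of $2m+1$ chains, and Lemma 7 applies.

Suppose now that (3.1) fails at a zero, which we take to be $(0,0)$. Choose $\xi,\zeta$ as in (3.1) for which the form equals $-1$. Choose $\xi',\zeta'$ with $\langle\nabla_xF,\xi'\rangle=1$ and $\langle\nabla_\theta F,\zeta'\rangle=-1$. By Taylor's formula, for suitable constants $c_1,c_2$,
$$F\big(\varepsilon s\xi+\varepsilon^2(s'-c_1s^2)\xi',\ \varepsilon\alpha\zeta+\varepsilon^2(\beta+c_2\alpha^2)\zeta'\big)=\varepsilon^2(s'-\alpha s-\beta)+o(\varepsilon^2).$$
In the finite configuration given by Lemma 1, no point lies on a boundary line. For small $\varepsilon$, therefore, the class of $F$ reproduces all of its labels, and $\mu$ transfers to this class. ∎

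Lemma 7 also shows that two is the smallest VC dimension for which Question 1 has a negative answer. Let $A$ be a finite sign matrix of VC dimension one. Changing the signs of columns, we may assume that some row is constantly $-1$. The positive sets of any two columns are then nested or disjoint, so they are all intervals in a suitable order of the rows. Hence $(A+1)/2$ is a difference of two chains, and $A$ has margin $1/10$ in $X_0$.

## 4 The Size of the Lipschitz Constant

In every space of nontrivial type, Bourgain's Hausdorff–Young inequality [4] forces the margin of the $n\times n$ Walsh matrix to be polynomially small in $n$. The following complement to Theorem 1 shows that no such bound is available for links, for any class. The space is a twisted sum, as in [6], and the use of real interpolation to build it is in the spirit of [19].

**Proposition 1.** *For every $q\ge4$ there is a space $X$ of nontrivial type such that every $n\times n$ sign matrix, $n\geq2$, is $L$-represented in $B_{X^*}$ with $L\le C(q)(\log n)^{2/q}$ and the link $\phi(s)=L|s|-1$.*

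**Proof.** Let $1/p+1/q=1$. For an integer $s\ge1$, put $K_s=\{w\in\mathbb R^n:\|w\|_\infty\le1,\ \|w\|_1\le s\}$. Its support function $\tau_s(w)$ is the sum of the $s$ largest $|w_i|$.

Given a sign matrix $A$, multiply the entries of $(A+1)/2$ by independent random signs. The set $K_s$ has at most $(2n)^s$ extreme points. By Hoeffding's inequality and a union bound, for some choice of signs the resulting bilinear form is bounded on $K_s\times K_s$, for all $s$, by
$$\min\{s^2,\,cs^{3/2}\sqrt{\log n}\}\le L_0s^{2/p},\qquad L_0=c(\log n)^{2/q},$$
where $c\ge1$ is absolute. Let $W$ be this matrix divided by $L_0$, so that $\tau_s(Ww)\le s^{2/p}$ on $K_s$. For $j\ge0$, let
$$D_j=\{(y,w):w\in2^{-j/p}K_{2^j},\ \|y\|_\infty\le2^{-j/q},\ \|Ww-y\|_1\le2^{j/p}\}.$$
Every $w\in2^{-j/p}K_{2^j}$ occurs here: take $y$ to be $Ww$ with its $2^j$ largest entries in absolute value set to zero. The sets $D_j$ are convex and symmetric. Define $\|(y,w)\|$ as the infimum of $\|y_*\|_q+\|(c_j)\|_p$ over all finite decompositions
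$$(y,w)=(y_*,0)+\sum_jc_j(y_j,w_j),\qquad c_j\ge0,\quad (y_j,w_j)\in D_j.$$

For such a decomposition set $d_r=\sum_jc_j2^{-|j-r|/q}$, so that $\|(d_r)\|_p\le C(q)\|(c_j)\|_p$. Using the $\ell_1$ bounds for $j\le r$ and the $\ell_\infty$ bounds for $j>r$, we get $\tau_{2^r}(w)\le2^{r/q}d_r$. Hence $\|w\|_p\le\|(d_r)\|_p$. Conversely, splitting the decreasing rearrangement of $w$ into dyadic blocks gives some $y$ with $\|(y,w)\|\le2\|w\|_p$.

If $w=0$, then $w^{(r)}=\sum_{j\le r}c_jw_j=-\sum_{j>r}c_jw_j$ lies in $d_r2^{-r/p}K_{2^r}$. From the identity
$$y-y_*=Ww^{(r)}-\sum_{j\le r}c_j(Ww_j-y_j)+\sum_{j>r}c_jy_j$$
we get $\tau_{2^r}(y-y_*)\le2d_r2^{r/p}$. Hence $\|y-y_*\|_q\le2\|(d_r)\|_q\le2\|(d_r)\|_p$.

We have thus defined a norm on $\mathbb R^{2n}$. Its subspace $\{w=0\}$ is isomorphic to $\ell_q^n$ and the quotient is isomorphic to $\ell_p^n$, with constants depending only on $q$. Let $X$ be the $\ell_2$-sum of these spaces over all $n$ and $A$. It has a superreflexive subspace with a superreflexive quotient. So it is superreflexive [6], and in particular it has nontrivial type.

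Let $(e_j)$ be the standard basis of $\mathbb R^n$. The vectors $(We_j,e_j)$ lie in $D_0$. By Hölder's inequality, the functional taking $(y,w)$ to half the $i$-th coordinate of $y$ has norm at most one. The resulting score is $W_{ij}/2$, and $4L_0|W_{ij}/2|-1=A_{ij}$. ∎

## 5 Concluding Remarks

The configuration in Theorem 1 is stable under small perturbations, so the obstruction is typical. Take $n$ independent Gaussian points in the plane and $n$ half-planes with independent Gaussian coefficients. With probability at least $1-Ce^{-cn}$, where $c$ and $C$ depend on $p,T,L$, they contain a copy of it. In that case they are not $L$-represented in any space of type $p$ with constant $T$, even one chosen after the sample is seen. We have not treated the counting measure on all classes of a given VC dimension, which is mentioned in [16].

Because it relies on Lemma 3, our proof gives no useful rate. In a fixed simple linear class, the least Lipschitz constant that suffices for all sets of $n$ points and $n$ half-planes tends to infinity. By Proposition 1, it can be bounded by any prescribed positive power of $\log n$, up to a constant, for a suitable space. The true order remains open.

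Finally, Theorem 2 answers the question of [16], which problems can be represented, for smooth families and linear base classes. We do not know the corresponding classification for all semialgebraic classes, where singular boundaries and relations of higher codimension appear.
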